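Claude

*Autonomous unpublished manuscript*

RIGIDITY OF THE PRESENT VALUE DISTRIBUTION IN FINITE DISCOUNTED MARKOV DECISION PROCESSES

ABSTRACT

Let $\mathcal B$ be the present value of a finite Markov reward chain, with a distribution function that is not piecewise polynomial. Let $g$ be a $C^\infty$ utility with $g'>0$ on an open interval containing the support of $\mathcal B$, and suppose that $g(\mathcal B)$ is distributed as the present value of another finite chain. We prove that $g$ is affine if it is real analytic, and that the two discount factors, if constant, are rational powers of each other. No separation, dimension or arithmetic condition is needed. For rational data, equality in distribution is shown to be decidable, even with discount factors depending on the transition. As an application, the optimal values of exponential utilities determine the discount factor of a finite decision process up to a rational power, unless its moment optimal distribution is piecewise polynomial.

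## 1. Introduction

We ask how much of a finite discounted Markov decision process (MDP) is determined by the distribution of its total discounted reward, the present value. Under the expected reward criterion the discount factor is not intrinsic. A model with factor $\beta$ can be rewritten with any factor $\tilde\beta\in(\beta,1)$ by stopping it with probability $1-\beta/\tilde\beta$ at each step. This preserves the mean, but in general not the distribution. Sobel[19] and Chung and Sobel[3] studied the distribution itself, and Jaquette[10] ordered policies by its moments. Kadota, Kurano and Yasuda[12] used the compactness of the set of these distributions to obtain optimal policies for every continuous utility. Their policies record the time and the accumulated reward, and few criteria admit ordinary dynamic programming (Marthe, Garivier and Vernade[16]). These results leave open whether, for a given process, some other finite model could absorb the utility into its rewards, or change the discount factor, and still reproduce the distribution.

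Present value distributions are mixtures of graph-directed self-similar measures, so the question is related to Cobham's theorem[4] on two independent bases. Analogues for sets were proved by Adamczewski and Bell[1] and Charlier, Leroy and Rigo[2] under arithmetic conditions on the bases, and by Feng and Wang[6] and Elekes, Keleti and Máthé[5] under separation conditions. For integer bases, Sun and Zhang[21] treated scalar refinement equations, and Schäfke and Singer[17] treated systems of Mahler equations. The closest results on nonlinear images are those of Hochman[7] and Hochman and Shmerkin[8]. They need much less than equality of measures, but concern invariant or separated measures of dimension less than one. Such assumptions fail in very simple reward processes. For independent fair rewards $0$ and $1$, the present value has a density for almost every $\beta>1/2$ (Solomyak[20]).

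In this paper we allow arbitrary finite chains, with arbitrary real data and overlaps. Suppose that the distribution function of $\mathcal B$ is not piecewise polynomial, that $g$ is $C^\infty$ with $g'>0$ on an open interval containing its support, and that $g(\mathcal B)$ is distributed as another present value. We show that all derivatives of $g$ of order at least two vanish at one point, so an analytic $g$ is affine. Here the discount factors of both chains may depend on the transition. If the first chain has a constant factor $\beta$, then some power of $\beta$ belongs to the group generated by the factors of the second. To our knowledge these statements are new for self-similar measures with overlaps.

The method is to locate the first point at which the distribution function ceases to be a finite sum of truncated powers and logarithms. At that point a Mellin transform has infinitely many poles, and infinitely many of them survive a smooth change of scale. The use of such poles as invariants comes from the theory of complex dimensions (Lapidus and van Frankenhuijsen[14]).

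Section 2 gives the notation and three lemmas. Section 3 proves the rigidity theorem and shows by examples that its hypotheses are needed. Section 4 treats decidability and applies the theorem to optimal values.

## 2. Preliminaries

A *reward chain* consists of a finite set $S$ of states, an initial distribution $\nu$, and a finite set of transitions $e$ with the following data:

(i) an origin $i(e)\in S$ and an end $j(e)\in S$;

(ii) a probability $q_e$, with $\sum_{i(e)=i}q_e=1$ for each $i\in S$;

(iii) a reward $r_e\in\mathbb R$ and a discount factor $\beta_e\in(0,1)$.

If $e_0,e_1,\dots$ are the successive transitions, the present value is the bounded random variable

$$\mathcal B:=\sum_{t=0}^\infty \beta_{e_0}\cdots\beta_{e_{t-1}}r_{e_t}.$$

Let $\Gamma$ be the multiplicative group generated by the $\beta_e$. The chain has *constant discount factor* $\beta$ if all $\beta_e$ equal $\beta$. A finite MDP under a stationary or finite-memory policy is such a chain.

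Let $F_i$ be the distribution function of $\mathcal B$ from state $i$, and let $F:=\sum_i\nu_iF_i$. Conditioning on the first transition gives

$$F_i(x)=\sum_{i(e)=i}q_eF_{j(e)}\big((x-r_e)/\beta_e\big). \tag{2.1}$$

We call $F$ a *spline* if it is piecewise polynomial with finitely many pieces. Jumps are allowed.

The first lemma eliminates the states from Eq.(2.1). Its counting argument is due to Tamari[22].

**Lemma 2.1.** *For any real vector $\nu$, there are distinct pairs $(\rho_k,d_k)\in\Gamma\times\mathbb R$ and nonzero reals $c_k$, $k=1,\dots,K$, with $K\ge1$, such that $F=\sum_i\nu_iF_i$ satisfies*

$$\sum_{k=1}^K c_kF\big((x-d_k)/\rho_k\big)=0\quad\text{for all }x. \tag{2.2}$$

*Proof.* Let $\mathcal G$ be the group of maps $x\mapsto\rho x+d$ with $\rho\in\Gamma$ and $d\in\mathbb R$. The group ring $\mathbb R[\mathcal G]$ acts on functions by $\gamma H=H\circ\gamma^{-1}$. Put $n=|S|$ and $\gamma_e(x)=\beta_ex+r_e$. Let $Q_{ij}=\sum q_e\gamma_e$, summed over the transitions from $i$ to $j$. By Eq.(2.1), $I-Q$ annihilates the column vector $(F_i)$.

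Let $E$ consist of the identity and the $\gamma_e$. The discrete group $\mathcal G$ is solvable, hence amenable, so some finite $\Omega\subset\mathcal G$ satisfies $|\Omega E|<(1+1/n)|\Omega|$. Consider

$$L\nu=y(I-Q), \tag{2.3}$$

where $L$ and the $n$ entries of the row $y$ are supported on $\Omega$. This homogeneous linear system has $(n+1)|\Omega|$ unknowns and at most $n|\Omega E|$ equations. So it has a nonzero solution.

If $L=0$, then $y=yQ$ and $y\ne0$. This is impossible, since every slope occurring in $yQ$ is smaller than the largest slope occurring in $y$. Thus $L\neq0$, and Eq.(2.3) gives $LF=0$. □

**Corollary 2.1.** *For every $x_0\in\mathbb R$ there are $x_1,\dots,x_K\le x_0$ such that*

$$\sum_{k=1}^Kc_kF(x_k+t/\rho_k)=0\quad\text{for all }t. \tag{2.4}$$

*The set $J:=\{k\ge1\mid x_k=x_0\}$ is nonempty, and the $\rho_k$ with $k\in J$ are distinct.*

*Proof.* Put $d=\min_k(d_k+\rho_kx_0)$ and $x_k=(d-d_k)/\rho_k$, and take $x=d+t$ in Eq.(2.2). For $k\in J$ we have $d_k=d-\rho_kx_0$, so $\rho_k$ determines the pair $(\rho_k,d_k)$. □

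With Eq.(2.4) we associate

$$\mathcal LH(t):=\sum_{k\in J}c_kH(t/\rho_k),\qquad P(s):=\sum_{k\in J}c_k\rho_k^{\,s}.$$

The zeros of $P$ lie in a vertical strip, because one term dominates when $|\operatorname{Re}s|$ is large.

From now on, functions that agree almost everywhere are identified. If $H$ is measurable and $|H(t)|\le Ct^{-C}$ on $(0,\varepsilon)$, its Mellin transform is

$$M[H](s):=\int_0^\varepsilon H(t)t^{s-1}dt$$

for large $\operatorname{Re}s$. Changing $\varepsilon$ adds an entire function. Up to an entire function,

$$M[\mathcal LH]=P\cdot M[H]. \tag{2.5}$$

We call $H$ *tame* if $M[H]$ continues meromorphically to $\mathbb C$ with finitely many poles in every half-plane $\operatorname{Re}s>-N$. We say that $F$ is *tame at $x$* if both $t\mapsto F(x+t)$ and $t\mapsto F(x-t)$ are tame.

Let $\mathcal P$ be the complex linear span of the functions $t^a(\log t)^k$ on $(0,\infty)$, where $a\in\mathbb C$ and $k=0,1,\dots$. With $\varepsilon=1$,

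$$M[t^a(\log t)^k](s)=(-1)^kk!\,(s+a)^{-k-1}.$$

So $M$ maps $\mathcal P$ bijectively onto the rational functions vanishing at infinity. By Taylor's formula, a function analytic at $0$ is tame, and its transform has at most simple poles at $0,-1,-2,\dots$ and no others. In particular, a member of $\mathcal P$ that extends analytically to $0$ is a polynomial.

**Lemma 2.2.** *Let $H$ be bounded and tame.*

(i) *If $\mathcal LH$ agrees near $0$ with a member of $\mathcal P$, then so does $H$.*

(ii) *If $\mathcal LH$ agrees near $0$ with a convergent power series, then $H$ is analytic on some interval $(0,\varepsilon)$.*

*Proof.* (i) By Eq.(2.5), all but finitely many poles of $M[H]$ are zeros of $P$. These lie in a strip, so by tameness $M[H]$ has finitely many poles in all. Choose $p\in\mathcal P$ whose transform has the same principal parts. Let $H_1=H-p$ on a small interval $(0,\varepsilon)$, and $H_1=0$ on $[\varepsilon,\infty)$. Then $M_1(s):=\int_0^\infty H_1(t)t^{s-1}dt$ extends to an entire function.

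Near $0$, $\mathcal LH_1$ is a member of $\mathcal P$ with an entire transform, so it vanishes there. Thus $\mathcal LH_1$ is bounded and has compact support in $(0,\infty)$. It follows that

$$|P(s)M_1(s)|=\Big|\int_0^\infty\mathcal LH_1(t)t^{s-1}dt\Big|\le Ce^{C|\operatorname{Re}s|}.$$

We next divide by $P$. If $\max_{k\in J}|a_k|=1$, then $\sum_{k\in J}a_k\rho_k^{\,s}$ has no zero on some circle $|s|=r$ with $1\le r\le2$. By compactness of the set of such vectors $(a_k)$, the circle can be chosen so that the modulus on it exceeds a fixed positive constant. Take $a_k$ proportional to $c_k\rho_k^{\,s_0}$. Then every $s_0\in\mathbb C$ is the center of a circle of radius at most $2$ on which $|P|\ge C^{-1}e^{-C|\operatorname{Re}s_0|}$. The maximum principle gives $|M_1(s_0)|\le Ce^{C|\operatorname{Re}s_0|}$, with a larger $C$.

By the Paley–Wiener–Schwartz theorem (Hörmander[9], Theorem 7.3.1), an entire function with this bound is the Laplace transform of a compactly supported distribution. By uniqueness of Laplace transforms, $\tau\mapsto H_1(e^\tau)$ has compact support. Hence $H=p$ near $0$.

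(ii) Let $\mathcal LH=\sum_m\varphi_mt^m$. We have $\mathcal Lt^m=P(-m)t^m$, and for large $m$ the term with the smallest $\rho_k$ dominates $P(-m)$. So, for large $m_0$, the series $\psi(t)=\sum_{m\ge m_0}\varphi_mt^m/P(-m)$ has a positive radius of convergence. The function $H-\psi$ is bounded and tame, and $\mathcal L(H-\psi)$ is a polynomial near $0$. Now apply (i). □

**Lemma 2.3.** *Let $\kappa$ be $C^\infty$ near $0$, with $\kappa(0)=0$ and $c:=\kappa'(0)>0$. Let $H$ be bounded and $\tilde H(\kappa(t))=H(t)$. Let $h_l(s)$ be the coefficient of $t^l$ in the Taylor series of*

$$h(t,s):=\Big(\frac{\kappa(t)}{ct}\Big)^{s-1}\frac{\kappa'(t)}{c}.$$

*Then $h_0=1$, each $h_l$ is a polynomial, and for every $N\ge1$*

$$c^{-s}M[\tilde H](s)=\sum_{l<N}h_l(s)M[H](s+l)+R_N(s), \tag{2.6}$$

*where $R_N$ is holomorphic for $\operatorname{Re}s>-N$. In particular, $\tilde H$ is tame if and only if $H$ is tame.*

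*Proof.* By substitution, the left side is $\int_0^\varepsilon H(t)t^{s-1}h(t,s)dt$ up to an entire function. Expand $h$ in $t$. The remainder is entire in $s$ and is $O(t^N)$ locally uniformly in $s$, which gives Eq.(2.6). For the last assertion, apply Eq.(2.6) to $\kappa$ and to $\kappa^{-1}$. □

## 3. Rigidity

In this section $F$ is the distribution function of the present value of a reward chain. Extend the members of $\mathcal P$ by zero to $t\le0$. A *generalized spline* is a finite sum

$$G(x)=\sum_\xi p_\xi(x-\xi),\qquad p_\xi\in\mathcal P,$$

and its *knots* are the points $\xi$ with $p_\xi\ne0$. This class is closed under linear combinations and increasing affine substitutions. It has the following three properties.

(a) If $G$ vanishes on $(-\infty,x)$, it has no knot below $x$. Indeed, the term of the smallest such knot would vanish on an interval of $(0,\infty)$, hence identically.

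(b) $G$ is not analytic at a knot $\xi$. The other terms are analytic there, while $p_\xi(x-\xi)$ vanishes identically on the left and not on the right.

(c) For every $x$ and small $t>0$, $G(x-t)$ is a convergent power series, and $G(x+t)$ is such a series plus a member of $\mathcal P$. So $G$ is tame at every point.

**Theorem 3.1.** *If $F$ is not a spline, there is a point $x_0$ in the support of $\mathcal B$ such that $F$ is tame at every $x<x_0$ and is not tame at $x_0$.*

*Proof.* Let $x_0$ be the supremum of all $x$ such that $F$ agrees on $(-\infty,x)$ with a generalized spline. Since $\mathcal B$ is bounded, $x_0>-\infty$.

Let $b$ be the maximum of the support, and suppose that $x_0>b$. By (b), $F=\sum_\xi p_\xi(\cdot-\xi)$ on some interval $(-\infty,b+\varepsilon)$, with all knots at most $b$. By analyticity, the sum equals $1$ on all of $(b,\infty)$. Suppose that some $p_\xi$ is not a polynomial on $(0,\infty)$, and take the largest such $\xi$. For $x>b$,

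$$p_\xi(x-\xi)=1-\sum_{\eta\ne\xi}p_\eta(x-\eta).$$

The terms with $\eta>\xi$ are polynomials, and those with $\eta<\xi$ are analytic on $(\eta,\infty)$. So $p_\xi$ extends analytically to $0$ and is a polynomial, a contradiction. Hence all $p_\xi$ are polynomials and $F$ is a spline, contrary to the assumption. Thus $x_0\le b$.

By (c), $F$ is tame at every $x<x_0$. Suppose that it is also tame at $x_0$. We use Eq.(2.4) at $x_0$ on each side.

First let $H(t)=F(x_0-t)$. Then

$$\mathcal LH(t)=-\sum_{k\notin J}c_kF(x_k-t/\rho_k).$$

Since $x_k<x_0$ for $k\notin J$, the right side is a convergent power series near $0$ by (c). By Lemma 2.2(ii), $F$ is analytic on some interval $(x_0-\varepsilon,x_0)$. For $x$ in this interval, take a generalized spline that agrees with $F$ on $(-\infty,x)$, and delete its knots in $[x,\infty)$. By (b), its remaining knots are at most $x_0-\varepsilon$. By (a), it does not depend on $x$. So one generalized spline $G$, analytic at $x_0$, agrees with $F$ on $(-\infty,x_0)$.

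Next let $H(t)=(F-G)(x_0+t)$, which is bounded near $0$ and tame. By Eq.(2.4),

$$\sum_kc_k(F-G)(x_k+t/\rho_k)=-\sum_kc_kG(x_k+t/\rho_k).$$

The right side is a generalized spline in $t$, and the left side vanishes for $t<0$. By (a), the right side has no negative knot, so it agrees with a member of $\mathcal P$ for small $t>0$. For such $t$ the terms on the left with $k\notin J$ vanish, and the left side is $\mathcal LH(t)$. By Lemma 2.2(i), $H$ agrees near $0$ with some $p\in\mathcal P$.

Then $F=G+p(\cdot-x_0)$ on a half-line extending beyond $x_0$, contrary to the definition of $x_0$. Hence $F$ is not tame at $x_0$. In particular $F$ is not constant near $x_0$, so $x_0$ lies in the support. □

The next lemma locates the poles at this point.

**Lemma 3.1.** *Suppose that $F$ is tame at every $x<x_0$, and let $P$ be associated with Eq.(2.4) at $x_0$. Then both transforms $M[F(x_0\pm\cdot)]$ are meromorphic in $\mathbb C$. In each half-plane $\operatorname{Re}s>-N$, all but finitely many of their poles are zeros of $P$.*

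*Proof.* By Eq.(2.4), up to an entire function,

$$P(s)M[F(x_0\pm\cdot)](s)=-\sum_{k\notin J}c_k\rho_k^{\,s}M[F(x_k\pm\cdot)](s).$$

The right side is meromorphic, with finitely many poles in each such half-plane. □

We shall use the Skolem–Mahler–Lech theorem (Lech[15]) in the following form. Let $a_k,\zeta_k$ be finitely many nonzero complex numbers, with no quotient $\zeta_k/\zeta_l$ $(k\ne l)$ a root of unity. Then $\sum_ka_k\zeta_k^{\,m}=0$ for only finitely many $m\in\mathbb Z$.

We can now prove the main result.

**Theorem 3.2.** *Let $\mathcal B$ and $\tilde{\mathcal B}$ be the present values of two reward chains, and suppose that the distribution function $F$ of $\mathcal B$ is not a spline. Let $g$ be $C^\infty$ with $g'>0$ on an open interval containing the support of $\mathcal B$. If $g(\mathcal B)$ and $\tilde{\mathcal B}$ have the same distribution, then the following hold.*

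(i) *At the point $x_0$ of Theorem 3.1, $g^{(k)}(x_0)=0$ for all $k\ge2$. In particular, if $g$ is real analytic, it is affine.*

(ii) *If the first chain has constant discount factor $\beta$, then $\beta^n$ belongs to the group $\tilde\Gamma$ of the second chain for some $n\ge1$. In particular, if the second chain has constant discount factor $\tilde\beta$, then $\log\beta/\log\tilde\beta$ is rational.*

*Proof.* Let $\tilde F$ be the distribution function of $\tilde{\mathcal B}$, so that $\tilde F\circ g=F$. By Lemma 2.3, $\tilde F$ is tame at every point below $g(x_0)$. Choose the sign so that $H(t)=F(x_0\pm t)$ is not tame, and put

$$\tilde H(t)=\tilde F(g(x_0)\pm t),\qquad \kappa(t)=\pm\big(g(x_0\pm t)-g(x_0)\big).$$

Then $\tilde H\circ\kappa=H$. Write $M=M[H]$ and $\tilde M=c^{-s}M[\tilde H]$, where $c=g'(x_0)$. Lemma 3.1 applies to both, with exponential sums $P$ and $\tilde P$ formed from elements of $\Gamma$ and $\tilde\Gamma$.

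Let $\sigma$ be the supremum of those $\sigma'$ for which $M$ has infinitely many poles with $\operatorname{Re}s>\sigma'$. Since $H$ is bounded and not tame, $-\infty<\sigma\le0$. There are distinct poles $s_n$ with $\operatorname{Re}s_n\to\sigma$, and necessarily $|s_n|\to\infty$. For large $n$, none of $s_n+1,s_n+2,\dots$ is a pole of $M$. By Eq.(2.6), $s_n$ is then a pole of $\tilde M$. Hence Lemma 3.1 gives

$$P(s_n)=\tilde P(s_n)=0\quad\text{for all large }n. \tag{3.1}$$

We first prove (ii). Here $P$ is a nonzero Laurent polynomial in $\beta^s$. So infinitely many $s_n$ lie in a single progression $s_*+2\pi\mathrm i m/\log\beta$, $m\in\mathbb Z$. On this progression $\tilde P$ takes the values

$$\sum_k\tilde c_k\tilde\rho_k^{\,s_*}\zeta_k^{\,m},\qquad \zeta_k=\exp\big(2\pi\mathrm i\log\tilde\rho_k/\log\beta\big),$$

where the $\tilde\rho_k\in\tilde\Gamma$ are distinct. By Eq.(3.1) and the Skolem–Mahler–Lech theorem, some $\zeta_k/\zeta_l$ with $k\ne l$ is a root of unity. Thus $\log(\tilde\rho_k/\tilde\rho_l)/\log\beta$ is a nonzero rational number, which proves (ii).

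To prove (i), suppose on the contrary that

$$\kappa(t)=ct\big(1+bt^m+O(t^{m+1})\big),\qquad b\ne0,\quad m\ge1.$$

Choose an integer $D\ge0$ such that all zeros of $P$ and $\tilde P$ satisfy $\operatorname{Re}s>\sigma-D$, and put $N=2D+m+1$. By Lemma 3.1, for large $n$ neither $M$ nor $\tilde M$ has a pole at $s_n-j$ with $D<j<N$.

Let $k_n\ge1$ be the highest order of a pole of $M$ among $s_n,s_n-1,\dots,s_n-D$. For $0\le j<N$, let $u_{n,j}$ and $v_{n,j}$ be the coefficients of $(s-s_n+j)^{-k_n}$ in the Laurent series of $M$ and $\tilde M$ at $s_n-j$. Both vanish for $j>D$, and the $u_{n,j}$ are not all zero. Eq.(2.6), taken to an order larger than $N-\sigma$, gives

$$v_{n,j}=\sum_{l=0}^jh_l(s_n-j)\,u_{n,j-l}\qquad(0\le j<N). \tag{3.2}$$

Put $w_n=|s_n|^{1/m}$, and pass to a subsequence along which $bs_n/|s_n|\to\theta\ne0$. As formal series,

$$\sum_lh_l(s)t^l=\exp\{(s-1)(bt^m+O(t^{m+1}))\}\,(1+O(t^m)).$$

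Substituting $t=z/w_n$ shows that, for fixed $j$ and $l$, the number $h_l(s_n-j)w_n^{-l}$ tends to the coefficient of $z^l$ in $\exp(\theta z^m)$.

Let $Z_n=\max_j|u_{n,j}|w_n^{-j}$, and divide Eq.(3.2) by $Z_nw_n^{\,j}$. Along a further subsequence, the numbers $u_{n,j}/(Z_nw_n^{\,j})$ and $v_{n,j}/(Z_nw_n^{\,j})$ converge to the coefficients of polynomials $U\ne0$ and $V$, of degree at most $D$, with

$$V(z)\equiv e^{\theta z^m}U(z)\pmod{z^N}.$$

Since $N>D$, also $V\ne0$. Differentiating gives

$$V'U-VU'-m\theta z^{m-1}UV\equiv0\pmod{z^{N-1}}.$$

The left side has degree at most $2D+m-1<N-1$, so it is the zero polynomial. But its last term has degree at least $\deg U+\deg V$, while $V'U-VU'$ has smaller degree. This contradiction proves (i). □

**Corollary 3.1.** *Let $F$ come from a chain with constant discount factor $\beta$, and suppose that $F$ is not a spline. Then the constant discount factors of all chains with distribution function $F$ are exactly the positive rational powers of $\beta$.*

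*Proof.* Necessity is Theorem 3.2(ii) with $g(x)=x$. Conversely, grouping $n$ steps into one replaces $\beta$ by $\beta^n$. Inserting $n-1$ steps without reward after each transition replaces $\beta$ by $\beta^{1/n}$. □

Different discount factors also remain distinguishable in mixtures.

**Theorem 3.3.** *Let $F^{(1)},\dots,F^{(n)}$ come from chains with constant discount factors $\beta_1,\dots,\beta_n$, where $\log\beta_k/\log\beta_l$ is irrational for $k\ne l$. If $\sum_ka_kF^{(k)}$ is a spline and all $a_k\ne0$, then every $F^{(k)}$ is a spline.*

*Proof.* Suppose not. Let $x_0$ be the smallest of the points given by Theorem 3.1 for the functions that are not splines. We may assume that it belongs to $F^{(1)}$. On one side of $x_0$, the transform of $F^{(1)}$ has infinitely many poles in some half-plane $\operatorname{Re}s>-N$. The sum is tame, so infinitely many of them are also poles of the transform of one $F^{(k)}$ with $k\ne1$.

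By Lemma 3.1, two progressions with steps $2\pi\mathrm i/\log\beta_1$ and $2\pi\mathrm i/\log\beta_k$ then have infinitely many common points. But they can have at most one. □

**Remark 1.** Splines are a real exception. The uniform distribution on $[0,1]$ is a present value distribution for each $\beta=1/2,1/3,\dots$. The function $\tilde F(y)=(y+y^2)/2$ on $[0,1]$ is also one for $\beta=1/2$, since the binary digits of the maximum of two independent uniform variables are generated by a two-state chain. The analytic, nonaffine map $g=\tilde F^{-1}$ carries the first distribution to the second.

**Remark 2.** In Theorem 3.2(ii), $C^\infty$ cannot be replaced by $C^k$ for any finite $k\ge1$. For $p=2,3$, let $Y_p=\sum_{t\ge0}p^{-t-1}\xi_t$, where the $\xi_t$ are independent and equal $1$ with probability $1/3$ and $0$ otherwise. Its distribution is singular and continuous. With independent uniform variables $U_j$ on $[0,1]$, put

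$$Z_p=\frac{Y_p+U_1+\dots+U_{k+1}}{k+2},\qquad \Psi_p(x)=\frac{x+\Pr(Z_p\le x)}2.$$

Independent sums, multiples and finite mixtures preserve a constant discount factor. So $\Psi_p$, restricted to $[0,1]$, is a present value distribution function with factor $1/p$. It is not a spline, because its distributional derivative of order $k+2$ on $(0,1/(k+2))$ is a nonzero singular continuous measure. Yet each $\Psi_p$ is a $C^k$ diffeomorphism of $\mathbb R$, and $g=\Psi_3^{-1}\circ\Psi_2$ carries one distribution to the other.

**Remark 3.** The conditions on $g$ are needed at the ends of the support as well. If one unit is paid at a geometric time $\tau$, then $\mathcal B=\beta^\tau$, and the utility $g(x)=x^a$ changes the discount factor to $\beta^a$ for every $a>0$. Finiteness of $S$ is also needed. With countably many states, as in [12], every distribution on $[0,1]$ occurs for every $\beta$: take as states the finite initial strings of expansions in base $1/\beta$.

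**Remark 4.** We have not proved that $\Gamma\cap\tilde\Gamma\ne\{1\}$ when both groups are arbitrary. Eq.(3.1) still gives two exponential sums with infinitely many common zeros. Whether such sums must have a common factor is the subject of Shapiro's conjecture[18].

## 4. Moment optimality

We first show that a computable number of moments decides equality in distribution, also when the discount factors depend on the transition. For undiscounted reward automata, see Kiefer et al.[13].

**Theorem 4.1.** *From two reward chains with rational data one can compute an integer $n_0$ such that their present values have the same distribution if and only if their first $n_0$ moments agree. Hence equality in distribution is decidable.*

*Proof.* Apply Lemma 2.1 to the disjoint union of the chains, with the vector $(\nu,-\tilde\nu)$. Its proof works with rational affine maps and rational coefficients. So a nonzero solution of Eq.(2.3) can be found by enumerating the finite sets $\Omega$.

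For $\varphi(z)=Ee^{z\mathcal B}-Ee^{z\tilde{\mathcal B}}$, Eq.(2.2) becomes

$$\sum_\rho E_\rho(z)\varphi(\rho z)=0,\qquad E_\rho(z):=\sum_{\rho_k=\rho}c_ke^{d_kz}\not\equiv0,$$

where $\rho$ runs over the distinct values of the $\rho_k$. Compute the least order $l$ of vanishing at $0$ among the $E_\rho$, and let $a_\rho$ be the coefficient of $z^l$ in $E_\rho$. If $\varphi\not\equiv0$ has order $n$ at $0$, then $\sum_\rho a_\rho\rho^n=0$. For $n$ beyond a computable $n_0$ this is impossible, since the largest $\rho$ with $a_\rho\ne0$ dominates.

Finally, by Eq.(2.1), the $n$-th moments from the various states solve a rational linear system in terms of the lower moments. The system is nonsingular because all $\beta_e<1$. □

Now consider an MDP $(S,\{A(i)\},q,r)$ with finite $S$ and $A(i)$, rewards $0\le r(i,a,j)\le R$, constant discount factor $\beta$ and initial distribution $\nu$. Policies may be randomized and history dependent. Put $u=R/(1-\beta)$. Let $X_t$ be the state at time $t$, and $\mathcal B_{t-1}$ the discounted reward of the first $t$ steps.

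There is a stationary policy $f$ which, from every state, lexicographically maximizes $\big((-1)^{k+1}E\mathcal B^k\big)_{k\ge1}$ over all policies (Jaquette[10]; [12], Theorem 4.2). Let $F_i^*$ be its distribution function from state $i$. Let $G_{i,a}$ be the distribution function obtained by using $a$ first and $f$ afterwards.

Either $G_{i,a}=F_i^*$, or their moments first differ at some index $k=k(i,a)$ and

$$(-1)^{k+1}\int z^k\,d(G_{i,a}-F_i^*)(z)<0. \tag{4.1}$$

Let $g$ be $C^\infty$ with $g'>0$ on an open interval containing $[0,u]$, and put $g_\lambda:=-\exp(-\lambda g)$. For $g(x)=x$, the following lemma goes back to Jaquette[10,11] and Chung and Sobel[3].

**Lemma 4.1.** (i) *For every sufficiently large $\lambda_1$ there is $t_0$ such that, for each $\lambda\in[\lambda_1,\lambda_1+1]$, some deterministic policy that follows $f$ from time $t_0$ maximizes $Eg_\lambda(\mathcal B)$.*

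(ii) *If $g(x)=x$, then $f$ maximizes $Eg_\lambda(\mathcal B)$ for all sufficiently small $\lambda>0$.*

*Proof.* Uniformly on $[0,u]$, as $\lambda\to\infty$,

$$g_\lambda^{(k)}=(-1)^{k+1}\lambda^ke^{-\lambda g}\big((g')^k+O(1/\lambda)\big).$$

So for large $\lambda$ we have $(-1)^{k+1}g_\lambda^{(k)}>0$ for each of the finitely many indices $k=k(i,a)$. By Taylor's formula and Eq.(4.1), there is $t_0$ such that

$$\int g_\lambda(x+\beta^tz)\,d(G_{i,a}-F_i^*)(z)\le0 \tag{4.2}$$

for all $i$, $a$, $t\ge t_0$, $0\le x\le(1-\beta^t)u$ and $\lambda\in[\lambda_1,\lambda_1+1]$.

By Eq.(4.2), under every policy the process

$$\int g_\lambda(\mathcal B_{t-1}+\beta^tz)\,dF^*_{X_t}(z),\qquad t\ge t_0,$$

is a bounded supermartingale converging to $g_\lambda(\mathcal B)$. Thus switching to $f$ at time $t_0$ never lowers the expected utility. The remaining finite horizon problem has a deterministic solution, which proves (i).

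If $g(x)=x$, the left side of Eq.(4.2) is $e^{-\lambda x}$ times a function of $\lambda\beta^t$. By Eq.(4.1), this function is nonpositive for small positive arguments. So we may take $t_0=0$ for small $\lambda$, which proves (ii). □

**Theorem 4.2.** *Let a second finite MDP have constant discount factor $\tilde\beta$ and initial distribution $\tilde\nu$. With $g$ as above, suppose that*

$$\max_\pi E_\pi^\nu\big[-e^{-\lambda g(\mathcal B)}\big]=\max_{\tilde\pi}E_{\tilde\pi}^{\tilde\nu}\big[-e^{-\lambda\tilde{\mathcal B}}\big]\quad\text{for all }\lambda>0. \tag{4.3}$$

(i) *If $g(x)=x$ and $\sum_i\nu_iF_i^*$ is not a spline, then $\log\beta/\log\tilde\beta$ is rational.*

(ii) *If every $F_i^*$ has a nonzero singular continuous part or infinitely many atoms, then $\log\beta/\log\tilde\beta$ is rational. If moreover $g$ is real analytic, it is affine.*

*Proof.* (i) By Lemma 4.1(ii), the Laplace transforms of the two moment optimal distributions agree for small $\lambda>0$. So the distributions agree, and Theorem 3.2 applies.

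(ii) Apply Lemma 4.1(i) to both processes, with a common $\lambda_1$ and with the identity in place of $g$ for the second. For $\lambda\in[\lambda_1,\lambda_1+1]$, each maximum in Eq.(4.3) is attained in a fixed finite set of policies. So one pair of these policies satisfies $Ee^{-\lambda g(\mathcal B)}=Ee^{-\lambda\tilde{\mathcal B}}$ for infinitely many $\lambda$ in the interval. Both sides are entire in $\lambda$. Hence $g(\mathcal B)$ and $\tilde{\mathcal B}$ have the same distribution under this pair.

Both policies have finite memory, so they define reward chains. The distribution of $\mathcal B$ is a finite mixture of nonconstant affine images of the $F_i^*$. It therefore has a singular continuous part or infinitely many atoms, and is not a spline. Theorem 3.2 gives both assertions. □

## References

1. B. Adamczewski and J. Bell, An analogue of Cobham's theorem for fractals, *Trans. Amer. Math. Soc.*, **363** (2011), 4421–4442.
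2. É. Charlier, J. Leroy and M. Rigo, An analogue of Cobham's theorem for graph directed iterated function systems, *Adv. Math.*, **280** (2015), 86–120.
3. K.J. Chung and M.J. Sobel, Discounted MDP's: Distribution functions and exponential utility maximization, *SIAM J. Control Optim.*, **25** (1987), 49–62.
4. A. Cobham, On the base-dependence of sets of numbers recognizable by finite automata, *Math. Systems Theory*, **3** (1969), 186–192.
5. M. Elekes, T. Keleti and A. Máthé, Self-similar and self-affine sets: measure of the intersection of two copies, *Ergodic Theory Dynam. Systems*, **30** (2010), 399–440.
6. D.-J. Feng and Y. Wang, On the structures of generating iterated function systems of Cantor sets, *Adv. Math.*, **222** (2009), 1964–1981.
7. M. Hochman, Geometric rigidity of ×m invariant measures, *J. Eur. Math. Soc.*, **14** (2012), 1539–1563.
8. M. Hochman and P. Shmerkin, Equidistribution from fractal measures, *Invent. Math.*, **202** (2015), 427–479.
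9. L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
10. S.C. Jaquette, Markov decision processes with a new optimality criterion: Discrete time, *Ann. Statist.*, **1** (1973), 496–505.
11. S.C. Jaquette, A utility criterion for Markov decision processes, *Manag. Sci.*, **23** (1976), 43–49.
12. Y. Kadota, M. Kurano and M. Yasuda, Discounted Markov decision processes with general utility functions, in *Proceedings of APORS '94* (M. Fushimi and K. Tone, eds.), World Scientific.
13. S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter and J. Worrell, On the complexity of equivalence and minimisation for Q-weighted automata, arXiv:1302.2818 (2013).
14. M.L. Lapidus and M. van Frankenhuijsen, Fractal Geometry, Complex Dimensions and Zeta Functions, Springer, 2006.
15. C. Lech, A note on recurring series, *Ark. Mat.*, **2** (1953), 417–421.
16. A. Marthe, A. Garivier and C. Vernade, Beyond average return in Markov decision processes, arXiv:2310.20266 (2023).
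17. R. Schäfke and M.F. Singer, Consistent systems of linear differential and difference equations, *J. Eur. Math. Soc.*, **21** (2019), 2751–2792.
18. H.S. Shapiro, The expansion of mean-periodic functions in series of exponentials, *Comm. Pure Appl. Math.*, **11** (1958), 1–21.
19. M.J. Sobel, The variance of discounted Markov decision processes, *J. Appl. Prob.*, **19** (1982), 794–802.
20. B. Solomyak, On the random series $\sum\pm\lambda^n$ (an Erdős problem), *Ann. of Math.*, **142** (1995), 611–625.
21. Q. Sun and Z. Zhang, A characterization of compactly supported both m and n refinable distributions, *J. Approx. Theory*, **99** (1999), 198–216.
22. D. Tamari, A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept, in *Proc. International Congress of Mathematicians*, Amsterdam, 1954.
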